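# ON THE STAGNATION OF A PRECONDITIONED SUBSPACE EIGENSOLVER FROM RANDOM STARTING VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the unrestarted Generalized Davidson algorithm with a fixed positive definite preconditioner $M$ can need polynomially many iterations from a random start. For every large $n$ we construct positive definite $n\times n$ matrices with $\kappa_2(A)\le4$, $\lambda_2/\lambda_1\ge1+10^{-5}$ and $\kappa_2(MA)\le1+n^{-c}$, where $c>0$ is a small absolute constant. From a Gaussian start, with overwhelming probability, every Ritz value stays above $\lambda_2$ for $n^c$ iterations, for any block size up to $\sqrt n$. On the same problem, the fixed-step iteration with the same $M$ gets below $\lambda_2$ in $O(\log n)$ steps. In a second family the stagnation lasts $n-O(\log n)$ iterations on a ball of starting vectors of inverse polynomial radius. The ratio $\lambda_2/\lambda_1$ can be made as large as desired if the two condition numbers grow in proportion.

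KEYWORDS: eigenvalue problems, misconvergence, Generalized Davidson, random starting vectors

AMS CLASSIFICATIONS: 65F15, 65Y20

## 1. Introduction

Davidson type algorithms [3, 10] are a standard way to compute the smallest eigenvalue $\lambda_1$ of a large symmetric matrix $A$. They enlarge a subspace by preconditioned residuals, and they are often started from random vectors (see, for example, [6]). Crouzeix, Philippe and Sadkane [2] proved convergence to an eigenvalue when the preconditioners are uniformly bounded and uniformly positive definite. For positive definite $A$ and a fixed positive definite preconditioner $M$, Oliveira [12] bounded the asymptotic rate of the Generalized Davidson (GD) algorithm by comparing each step with a fixed-step iteration. Her bound corresponds to

$$O\!\left(\frac{\kappa_2(MA)}{1-\lambda_1/\lambda_2}\,\log\frac1\epsilon\right)\tag{1.1}$$

iterations for accuracy $\epsilon$, where $\lambda_2$ is the second distinct eigenvalue. The order $n$ of the matrix does not appear.

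Later work has sharpened the local theory. Ovtchinnikov [13] estimated the effects of preconditioning and of subspace acceleration in GD. Knyazev and Neymeyr [8] gave a sharp bound for the fixed-step iteration, which ensures convergence to $\lambda_1$ once the Rayleigh quotient is below $\lambda_2$. Shao, Chen and Bai [16] proved local acceleration for a related method. Alimisis, Kressner, Shao and Vandereycken [1] pointed out that a Gaussian vector rarely has Rayleigh quotient below $\lambda_2$. They replaced this requirement by an angle condition, for a variant of the fixed-step iteration.

To turn (1.1) into a bound on the total work, one must know how long GD takes to get below $\lambda_2$. For the Lanczos algorithm, which is GD with $M=I$, the analysis of Kuczyński and Woźniakowski [9] shows that a random start costs only a factor $\log n$. The same is true for $M=A^{-1}$. One would expect it to hold for a preconditioner close to $A^{-1}$.

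In this paper we show that it does not. For every fixed $\kappa\ge1$ we construct problems with $\kappa_2(MA)\le\kappa+o(1)$, $\kappa_2(A)\le4\kappa$ and $\lambda_2/\lambda_1\ge1+10^{-5}\kappa$, on which unrestarted GD behaves as follows.

I) In one family, the Ritz values stay above $\lambda_2$ for $n-O(\log n)$ iterations from every vector in a ball of inverse polynomial radius. Since $n$ iterations exhaust the space, this is essentially the longest possible delay.

II) In a second family, they stay above $\lambda_2$ for $n^c$ iterations from a Gaussian start, with overwhelming probability, for any block size up to $\sqrt n$.

III) In both families, the fixed-step iteration with the same $M$ gets below $\lambda_2$ in $O(\log n)$ steps from the corresponding random start, with probability tending to one.

Thus the comparison used in [12], although valid for each single step, can fail by an exponential margin over a whole run.

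The closest earlier results that we know are those of Scott [15] and of Du et al. [5]. Scott constructed starting vectors which delay the Lanczos algorithm as long as possible. When the gap is a fixed fraction of the spread of the spectrum, such vectors must have an exponentially small component along the wanted eigenvector, so a random perturbation removes the delay. Du et al. showed that randomly started gradient descent can be slow on a specially built function with many saddle points. Here the function is a Rayleigh quotient, the algorithm stays near a single eigenvalue, and it keeps all previous directions.

Our construction uses the fact that the Ritz value drifts during the iteration. On three coordinates, one of which carries the wanted eigenvector, the preconditioner is slightly inexact. The drift leaks a small part of the wanted component into a second coordinate. There it is strongly amplified, and it returns later with just the size and sign needed to cancel the growth of the wanted component. Two ingredients are borrowed. The remaining coordinates form a weighted version of the path used in lower bounds for first-order methods [11, §2.1.2]. The amplification comes from the zero modes of a chain with alternating bonds, found by Su, Schrieffer and Heeger [17].

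Section 2 recalls the algorithm. Section 3 gives the construction and proves that the stagnation is stable. Section 4 derives I)–III), and Section 5 discusses their scope.

## 2. Generalized Davidson Algorithm

We state the algorithm for block size $b$. For $b=1$ it is the algorithm of [12] for the smallest eigenvalue.

ALGORITHM 1. – ***Generalized Davidson Algorithm***

Given symmetric positive definite $A$ and $M$, and an $n\times b$ starting block $X_1$.

1. Let $V_1$ be an orthonormal basis of the range of $X_1$.
2. **for** $k=1,2,\dots$ **do**

   (a) Compute the $b$ smallest Ritz pairs of $A$ on $\operatorname{span}V_k$. Call the smallest Ritz value $\widehat\lambda_k$.

   (b) For each of these pairs $(\lambda,x)$, form $t=M(Ax-\lambda x)$.

   (c) Extend $V_k$ to an orthonormal basis $V_{k+1}$ of the span of $V_k$ and these vectors $t$.

We omit the stopping test, since a run that stops while $\widehat\lambda_k>\lambda_2$ returns the wrong eigenvalue. A run is called *$\delta$-perturbed* if step $k$ uses, in place of $A$, a symmetric matrix $A_k$ with $\|A_k-A\|_2\le\delta$. The matrices $A_k$ may be chosen adaptively. The exact run is a special case.

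Our examples have the form

$$M=K+2G,\qquad A=M^{-1/2}GM^{-1/2}-\sigma I,\tag{2.1}$$

with $K$ symmetric and $G$, $M$ positive definite. Put $x=M^{1/2}y$. Then Ritz pairs $(\lambda,x)$ of $A$ correspond to Ritz pairs $(\theta,y)$ of the pencil $(K,G)$, and

$$\lambda=\frac1{2+\theta}-\sigma,\qquad M^{-1/2}t=-\frac{(K-\theta G)y}{2+\theta}.\tag{2.2}$$

In these coordinates the algorithm takes the $b$ *largest* Ritz pairs of $(K,G)$ and appends their residuals. A $\delta$-perturbed run uses matrices $K_k$ and $G_k$ within $2\|M\|_2\delta$ of $K$ and $G$.

## 3. Stagnation of the Generalized Davidson Algorithm with Fixed Preconditioner

Fix

$$\alpha=\frac{\ln2}{30},\qquad \Omega=\frac{\sqrt{5+4\cosh\alpha}}3,$$

so that $1+5\cdot10^{-5}<\Omega<1+10^{-4}$. Let $\ell$ be a large even integer and $L=2\ell+1$. Let $N=QL$ be a multiple of $L$ with $2^{\ell/30}\le N\le2^{1+\ell/30}$. We call such an $N$ *admissible*. For every large $r$ there is an admissible $N$ with $r-O(\log r)\le N\le r$: choose $\ell$ with $0.6r\le2^{\ell/30}\le0.9r$ and round $r$ down to a multiple of $L$. The constants implied by $O$ and $\asymp$ are absolute.

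**A periodic recurrence.** Let $(w_k)_{k\in\mathbb Z}$ have period $L$, with $w_k=1$ for $k=0,2,\dots,L-1$ and $w_k=2$ for $k=1,3,\dots,L-2$. Put $m_k=w_{k-1}+w_k$ and

$$(Tf)_k=\frac{w_{k-1}f_{k-1}+w_kf_{k+1}}{m_k},\qquad\langle f,g\rangle=\sum_km_kf_kg_k .$$

The operator $T$ is symmetric for this inner product, and it has norm at most one on $\ell^2$ and on $\ell^\infty$. It commutes with translation by $L$ and with reflection about any multiple of $L$.

Define $\zeta$ by $\zeta_0=0$ and $\zeta_{k+1}-\zeta_k=1/w_k$, and put $\rho_k=\zeta_N-\zeta_k$. Then $\zeta$ is odd, $\rho_{iL+k}=\rho_{iL}-\zeta_k$, and $1\le\rho_k\le N$ for $0\le k<N$.

Let $\phi_k=(-1/2)^{|k|/2}$ for even $k$ with $|k|<L$, and $\phi_k=0$ otherwise. Write $\phi^i_k=\phi_{k-iL}$. Direct substitution shows that $T\phi$ vanishes except at $\pm L$, and that for every sequence $v$,

$$\langle\phi^i,Tv\rangle=\tau\,(v_{(i-1)L}+v_{(i+1)L}),\qquad\tau=2^{-\ell}\asymp N^{-30}.\tag{3.1}$$

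We also need the growing solution of $Te=\Omega e$. Applying $(\Omega-T)^{-1}$ to the unit sequence at $0$ gives a positive sequence in $\ell^2$. Keep its entries with $k\le0$, continue them by the recurrence $Te=\Omega e$, and normalize by $e_0=1$. The Wronskian $w_k(f_{k+1}e_k-f_ke_{k+1})$ of any solution $f$ with $e$ is constant. Hence every solution tending to zero at $-\infty$ is a multiple of $e$. It follows that $e_{k+L}=Pe_k$ with $P=e_L$, and that $e>0$. Summing the recurrence gives

$$w_k(e_{k+1}-e_k)=(\Omega-1)\sum_{j\le k}m_je_j,$$

so $e$ is increasing. Since $e_1+e_{-1}=2\Omega$, we have $\omega:=e_1-e_{-1}\asymp1$.

The odd solution $o_k=e_k-e_{-k}$ has $o_0=0$ and $o_2=3\Omega\omega/2$. Eliminating the odd indices gives $o_{k+2}+o_{k-2}=2\cosh\alpha\;o_k$ for even $k$ with $2\le k\le L-3$. Thus $o_{2j}=o_2\sinh(j\alpha)/\sinh\alpha$ for $0\le j\le\ell$. As $e_{L-1}\le P\le3\Omega e_{L-1}$, this gives

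$$P\asymp2^{\ell/30}\asymp N.$$

Also, since $\zeta_{2j}=3j/2$ for $0\le j\le\ell$,

$$\mu:=-\langle\zeta\phi,e\rangle=-\frac{9o_2}{2\sinh\alpha}\sum_{j=1}^{\ell}j\left(-\tfrac12\right)^j\sinh(j\alpha)\asymp1 .$$

Indeed, $\sum_{j\ge1}j(-y)^j=-y/(1+y)^2$ is strictly decreasing on $(0,1)$, so the displayed sum has a negative limit as $\ell\to\infty$.

We can now fix the parameters:

$$\beta=\frac{2\mu^2}{\omega},\qquad\gamma^2=\frac{\tau\,(P^2+P^{-2})}{\beta\,(P-P^{-1})}\asymp N^{-29},\qquad s=N^{-13},\qquad\eta=\frac\gamma s\asymp N^{-3/2}.\tag{3.2}$$

**The spectrum.** Define polynomials $p_k(\xi)$ by $p_0=1$, $p_{-1}=p_1$ and $Tp(\xi)=\xi p(\xi)$. For $k\ge0$ the degree of $p_k$ is $k$, and $p_k(1)=1$.

Let $T_N$ be $T$ acting on $(f_0,\dots,f_{N-1})$ with the conventions $f_{-1}=f_1$ and $f_N=0$. It is symmetric for the inner product $(f,g)=f_0g_0+\sum_{k=1}^{N-1}m_kf_kg_k$, whose norm we write as $|f|$. Moreover

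$$\mathcal E(f):=(f,(I-T_N)f)=\sum_{k=0}^{N-1}w_k(f_k-f_{k+1})^2 .$$

The eigenvalues of $T_N$ are the zeros $\xi_1,\dots,\xi_N\in(-1,1)$ of $p_N$, with eigenvectors $(p_k(\xi_i))_k$.

The vector $g_k$ with entries $\rho_{\max(j,k)}$, $0\le j<N$, satisfies $((I-T_N)g_k,f)=f_k$ for all $f$. Taking eigenvectors for $f$ shows that $g_k=p_k(T_N)g_0$.

Let $\nu$ be the measure with mass $\nu_0=1$ at $\xi_0=1$ and, for $i\ge1$, mass $\nu_i$ at $\xi_i$ equal to $s$ times the squared norm of the component of $g_0$ along the $i$th eigenvector. For a polynomial $q$ and $f=q(T_N)g_0$,

$$\int q^2\,d\nu=q(1)^2+s|f|^2,\qquad\int(1-\xi)q^2\,d\nu=s\,\mathcal E(f).\tag{3.3}$$

**The matrices.** Let $\Lambda$ be any diagonal matrix of order $n-3$ whose set of diagonal entries is $\{\xi_0,\dots,\xi_N\}$. Given $\kappa\ge1$, put

$$D=\begin{pmatrix}\Omega&0&0\\0&0&0\\0&0&-\Omega\end{pmatrix},\qquad E=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},$$

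$$K=(D+\eta E)\oplus\Lambda,\qquad G=(I+\eta E)\oplus I,\qquad\sigma=\frac{1-1/\kappa}{2+\Omega},$$

and define $A$ and $M$ by (2.1).

The leading $3\times3$ pencil has eigenvalues within $O(\eta)$ of $\Omega$, $0$ and $-\Omega$. By (2.2), $\lambda_1=1/(\kappa(2+\Omega))+O(\eta)$ is simple, and its unit eigenvector $u$ is supported on the first three coordinates. Also $\lambda_2=\frac13-\sigma$ and $\|A\|_2\le1.001$. So $\lambda_2/\lambda_1$ tends to $1+\kappa(\Omega-1)/3$ as $N\to\infty$.

Finally, $MA=I-\sigma M+O(\eta)$ has its singular values in $[1/\kappa-O(\eta),\,1+O(\eta)]$. Hence, for $N$ large in terms of $\kappa$, the matrices $A$ and $M$ are positive definite and

$$\kappa_2(MA)\le\kappa+\frac1{2N},\qquad\frac{\lambda_2}{\lambda_1}\ge1+10^{-5}\kappa,\qquad\kappa_2(A)\le4\kappa.\tag{3.4}$$

When $\kappa=1$, the matrix $M$ differs from $A^{-1}$ only in the leading $3\times3$ block.

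Call an $n\times b$ matrix $Y$ *balanced* if its first three rows vanish and, for each $i$, its rows belonging to the entry $\xi_i$ of $\Lambda$ form a matrix $Y^{(i)}$ with $Y^{(i)T}Y^{(i)}=\nu_iI$.

THEOREM 3.1. *There is an absolute constant $d_0\ge1$ with the following property. Let $N$ be admissible and sufficiently large in terms of $\kappa$, and put $\delta=N^{-d_0}$. Suppose that $\|X_1-M^{1/2}Y\|_2\le\delta$ for some balanced $Y$. Then every $\delta$-perturbed run of Algorithm 1 from $X_1$ satisfies*

$$\lambda_2<\widehat\lambda_k<\lambda_2+N^{-11},\qquad\|V_k^Tu\|_2\le N^{-1}\qquad(1\le k\le N).$$

The proof uses three lemmas. The first describes the exact run from a balanced start.

LEMMA 3.2. *For $0\le k<N$, consider the pencil formed by the matrices $(\int\xi p_ip_j\,d\nu)$ and $(\int p_ip_j\,d\nu)$, $0\le i,j\le k$. The eigenvalues of the second matrix lie in $[s/16,2N]$. The largest eigenvalue $\theta_k$ of the pencil satisfies*

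$$1-\theta_k=s\,(\rho_k+O(N^{-9})),$$

*and the others are at most $1-1/(3N^2)$. There is an eigenvector $c^{(k)}$ for $\theta_k$ within $O(N^{-9})$ of $(0,\dots,0,1)$ in the $1$-norm.*

*Proof.* Let $q=\sum_{j\le k}c_jp_j$, so that $f=q(T_N)g_0=\sum_{j\le k} c_jg_j$. Put $S_j=c_0+\dots+c_j$. Then $w_j(f_j-f_{j+1})=S_j$ for $j\le k$. We also have the elementary inequalities

$$\max_jf_j^2\le N\mathcal E(f),\qquad\tfrac12\mathcal E(f)\le|f|^2\le3N^2\mathcal E(f).$$

Since $\mathcal E(f)\ge\frac12\sum_{j\le k}S_j^2\ge\frac18\|c\|_2^2$, (3.3) gives the lower bound $s/16$. The upper bound follows from the trace, because $\int p_j^2\,d\nu\le2$.

On the hyperplane $q(1)=0$, the quotient $\int(1-\xi)q^2d\nu/\int q^2d\nu$ is at least $1/(3N^2)$. This proves the claim about the other eigenvalues. Taking $q=p_k$ shows that $\varepsilon:=1-\theta_k\le sN$.

So the eigenvector for $\theta_k$ can be normalized by $q(1)=1$. Then $s\mathcal E(f)=\varepsilon(1+s|f|^2)$ gives $\mathcal E(f)\le2N$, and hence $\max_j|f_j|\le2N$. The eigenvalue equations read

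$$sf_j=\varepsilon\,(1+s(f,g_j)),\qquad0\le j\le k.$$

For $j=k$ we have $f_k=\rho_k$ and $(f,g_k)=O(N^3)$, which gives the formula for $\varepsilon$. Subtracting consecutive equations gives

$$S_j=w_j\,\varepsilon\,(f,g_j-g_{j+1})=O(sN^3),\qquad j<k.$$

As $S_k=1$, the claim about $c^{(k)}$ follows. $\square$

The next lemma is the heart of the paper. Without the coupling, solutions of its first equation would grow like $P^{k/L}$.

LEMMA 3.3. *Let $z^+,z^-,v$ be real sequences, defined for $k\le N$ and zero for $k\le1$. Suppose that at all indices $k<N$,*

$$(T-\Omega)z^+=\rho v+f^+,\qquad(T+\Omega)z^-=\rho v+f^-,\qquad Tv=\gamma^2\left(\rho\,(z^++z^-)+f^0\right),$$

*where $|f_k^+|,|f_k^-|,|f^0_k|\le F$. Then $H:=\max_k(|z_k^+|+|z_k^-|+|v_k|)=O(N^7F)$.*

*Proof.* Put $\psi_j=v_{jL}$ for $j\le Q$, and $\psi_j=0$ for $j>Q$. We derive a closed recurrence for these numbers.

*Step 1: the shape of $v$.* The sequence $r=v-\sum_j\psi_j\phi^j$ vanishes at the multiples of $L$. For $iL<k<(i+1)L\le N$ it satisfies

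$$r_{k-1}+2r_{k+1}=3(Tv)_k\quad(k-iL\text{ odd}),\qquad2r_{k-1}+r_{k+1}=3(Tv)_k\quad(k-iL\text{ even}).$$

Solve the first relation forwards from $iL$ and the second backwards from $(i+1)L$. Both contract by the factor $1/2$, so

$$|r_k|\le3\max_{j<N}|(Tv)_j|=O(\gamma^2(NH+F)).\tag{3.5}$$

*Step 2: the shape of $z^\pm$.* Let $\tilde f^\pm$ equal $f^\pm+\rho r$ for $k<N$ and zero elsewhere. By (3.5), $\tilde f^\pm=O(F+N^{-27}H)$. The operators $T\mp\Omega$ have inverses of norm $O(1)$ on $\ell^\infty(\mathbb Z)$ and on $\ell^2(\mathbb Z)$. For $k\le N$ we have

$$z^\pm_k=\Big[(T\mp\Omega)^{-1}\Big(\sum_j\psi_j\,\rho\phi^j+\tilde f^\pm\Big)\Big]_k+a^\pm(\pm1)^k\frac{e_k}{e_N}\tag{3.6}$$

for some numbers $a^\pm$. This is because $z^\pm$ minus the first term solves the homogeneous equation for $k<N$ and tends to zero at $-\infty$. Setting $k=N$ gives $a^\pm=O(NH+F)$.

*Step 3: the interaction coefficients.* Let $-4\le i,j\le Q$. By (3.1),

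$$\langle\phi,e\rangle=\Omega^{-1}\langle\phi,Te\rangle=O(\tau P)=O(N^{-29}).$$

Write $\check e_k=e_{-k}$. Since $\phi$ is even and $\zeta$ is odd,

$$\langle\rho\phi^i,e\rangle=P^i(\mu+O(N^{-28})),\qquad\langle\rho\phi^j,\check e\rangle=P^{-j}(-\mu+O(N^{-28})).\tag{3.7}$$

The Wronskian of $e$ and $\check e$ is $\omega$, so

$$[(T-\Omega)^{-1}h]_k=-\omega^{-1}\sum_lm_l\,e_{\min(k,l)}\,\check e_{\max(k,l)}\,h_l .$$

Suppose $i<j$. In $\langle\rho\phi^i,(T-\Omega)^{-1}\rho\phi^j\rangle$, replace the kernel $e_{\min(k,l)}\check e_{\max(k,l)}$ by $e_k\check e_l$. Only terms with $k>l$ change. They occur only if $j=i+1$ and $iL<l<k<jL$. For these terms $|\phi^i_k\phi^j_l|\le\tau$, and both kernels are at most $P$. The total change is therefore $O(L^2N^2P\tau)=O(N^{-26})$. By (3.7) and symmetry,

$$\langle\rho\phi^i,(T-\Omega)^{-1}\rho\phi^j\rangle=\frac{\mu^2}{\omega}P^{-|i-j|}+O(N^{-26})\qquad(i\ne j).$$

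Multiplication by $(-1)^k$ conjugates $T$ to $-T$. It also multiplies $\rho\phi^j$ by $(-1)^j$, because $L$ is odd. Hence

$$\langle\rho\phi^i,[(T-\Omega)^{-1}+(T+\Omega)^{-1}]\rho\phi^j\rangle=\begin{cases}0,&i-j\text{ even},\\ \beta P^{-|i-j|}+O(N^{-26}),&i-j\text{ odd}.\end{cases}\tag{3.8}$$

*Step 4: cancellation.* Put $\chi_i=\psi_{i-1}+\psi_{i+1}$ and $\Delta=NF+N^{-25}H$. Take the inner product of the equation for $v$ with $\phi^i$, and use (3.1) and (3.6)–(3.8). For $-4\le i\le Q-1$ this gives

$$\frac{\tau}{\gamma^2}\chi_i=\beta\sum_{j-i\text{ odd}}P^{-|i-j|}\psi_j+\mu P^{i-Q}\left(a^++(-1)^ia^-\right)+O(\Delta).\tag{3.9}$$

Apply the difference operator

$$x_i\mapsto x_{i+2}+x_{i-2}-(P^2+P^{-2})x_i$$

for $-2\le i\le Q-3$. It annihilates $(\pm P)^i$, and it maps the sum in (3.9) to $-(P-P^{-1})\chi_i$. Thus

$$\frac\tau{\gamma^2}\left(\chi_{i+2}+\chi_{i-2}-(P^2+P^{-2})\chi_i\right)=-\beta(P-P^{-1})\chi_i+O(N^2\Delta).$$

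By the choice of $\gamma$ in (3.2), the terms in $\chi_i$ cancel exactly. Since $\gamma^2/\tau\asymp N$, we are left with

$$\psi_i+\psi_{i-2}+\psi_{i-4}+\psi_{i-6}=O(N^3\Delta)\qquad(i\le Q).$$

Therefore $\psi_i-\psi_{i-8}=O(N^3\Delta)$. As $\psi_i=0$ for $i\le0$, we get $\psi_i=O(N^4\Delta)$ for all $i$.

Now (3.9) with $i=Q-1$ and $i=Q-2$ gives $a^\pm=O(N^6\Delta)$. Substituting into (3.5) and (3.6), and using $e_k\le e_N$, we obtain

$$H=O(N^6\Delta)=O(N^7F+N^{-19}H).$$

For large $N$ the last term can be moved to the left. $\square$

The third lemma is a stability bound for the linear recurrence obeyed by the Davidson basis. For a sequence $z_0,z_1,\dots$ of vectors or matrices, $Tz$ is formed with the convention $z_{-1}=z_1$.

LEMMA 3.4. *There is an absolute constant $d_1$ with the following property. Let $z_0,\dots,z_{N'}$ be $n\times b$ matrices, where $1\le N'\le N$, and put*

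$$R_k=\sum_{j=0}^kc^{(k)}_j\left[(Tz)_j-Kz_j+\theta_k(G-I)z_j\right],\qquad0\le k<N'.\tag{3.10}$$

*Then $\max_k\|z_k\|_2\le N^{d_1}R$, where $R=\|z_0\|_2+\max_k\|R_k\|_2$.*

*Proof.* Multiplying on the right by a unit vector reduces to $b=1$. Continuing the sequence with $R_k=0$ reduces to $N'=N$.

Let $\Gamma$ be the lower triangular $N\times N$ matrix with rows $c^{(k)}$. It acts on the index $k$. By Lemma 3.2, $\|\Gamma-I\|_\infty=O(N^{-9})$ and

$$\Gamma^{-1}\operatorname{diag}(1-\theta_k)\,\Gamma=s\,(\operatorname{diag}(\rho_k)+B),$$

where $B$ is lower triangular and $\|B\|_\infty=O(N^{-8})$. Put $r_k=\sum_j(\Gamma^{-1})_{kj}R_j$, so that $\|r_k\|_2=O(R)$.

First take a coordinate belonging to an entry $\xi$ of $\Lambda$. There (3.10) says $(T-\xi)z=r$. The one-step transfer matrices of this recurrence have $\infty$-norm at most $5$, and their product $\Pi$ over a period has determinant one.

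The homogeneous recurrence has the nonzero bounded solution $p(\xi)$ on $\mathbb Z$. It is constant if $\xi=1$. Otherwise it is even about $0$ and odd about $N$, and so periodic. Hence $|\operatorname{tr}\Pi|\le2$, and the Cayley–Hamilton theorem gives $\|\Pi^j\|_\infty\le2j\,5^L$ for $j\ge1$.

Since $5^L=N^{O(1)}$, variation of constants bounds this coordinate of $z_k$ by $N^{O(1)}$ times the sum of the moduli of the same coordinates of $z_0,r_0,\dots,r_{N-1}$. Minkowski's inequality then gives the required bound for the last $n-3$ coordinates together.

On the first three coordinates, $K-\theta_k(G-I)=D+\eta(1-\theta_k)E$. Since $\eta s=\gamma$, equation (3.10) becomes

$$(T-D)z=\gamma\,(\rho+B)Ez+r.\tag{3.11}$$

Its first row shows that $z_1=O(R)$. Replace $z_0$ and $z_1$ by zero, and extend by zero to negative indices. Then (3.11) holds for all $k<N$, with a new term $r$ that is still $O(R)$.

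Write the three coordinates as $(z^+,v/\gamma,z^-)$. The hypotheses of Lemma 3.3 hold with

$$f^\pm=Bv+O(R),\qquad f^0=B(z^++z^-)+O(R/\gamma).$$

Thus $H=O(N^{-1}H+N^7R/\gamma)$, and so $H=O(N^7R/\gamma)$. All three coordinates are therefore $O(N^7R/\gamma^2)=O(N^{36}R)$. $\square$

*Proof of Theorem 3.1.* We work in the coordinates of (2.2). Put $Y_j=p_j(K)Y$. These matrices vanish in the first three rows and satisfy

$$KY_j=(TY)_j,\qquad GY_j=Y_j,\qquad\|Y_j\|_2^2\le2\qquad(0\le j<N).$$

The projection of $(K,G)$ in the basis $Y_0,\dots,Y_k$ is the pencil of Lemma 3.2 tensored with the $b\times b$ identity.

Let $\delta_1=N^{d_1+1}\delta$. We construct blocks $W_j=Y_j+Z_j$, with $\|Z_j\|_2\le\delta_1$, such that the columns of $W_0,\dots,W_k$ form a basis of $M^{-1/2}\operatorname{span}V_{k+1}$. Start with $W_0=M^{-1/2}X_1$, so that $\|Z_0\|_2\le2\delta$.

Suppose $W_0,\dots,W_k$ have been constructed, where $k<N$. Let $(\tilde K,\tilde G)$ be the perturbed pencil used at this step. Its projection in the basis $W_j$ is within $O(N\delta_1)$ of the unperturbed projection just described. By Lemma 3.2, the Gram matrix has condition number $N^{O(1)}$, and $\theta_k$ is separated from the other eigenvalues by at least $1/(4N^2)$.

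Reduce both projected pencils to symmetric matrices with the inverse square roots of their Gram matrices, and apply Weyl's inequality and the $\sin\Theta$ theorem [14]. This gives an absolute constant $d_2$ such that the following holds whenever $d_0$ is large enough. The $W_j$ have independent columns. The $b$ largest Ritz values lie within $N^{d_2}\delta_1$ of $\theta_k$. Their Ritz space has a basis $U=\sum_{j\le k}W_jC_j$ on which the projected pencil is represented by a $b\times b$ matrix $\Theta$, with

$$\|C_j-c_j^{(k)}I\|_2+\|\Theta-\theta_kI\|_2\le N^{d_2}\delta_1.\tag{3.12}$$

In particular $\|U\|_2=O(1)$, and $C_k$ is invertible.

The algorithm appends the range of $\tilde KU-\tilde GU\Theta$. If $k+1<N$, define $W_{k+1}$ by

$$\sum_{j\le k}(TW)_jC_j=(\tilde KU-\tilde GU\Theta)+U\Theta .$$

The unknown $W_{k+1}$ occurs only on the left, multiplied by a positive multiple of $C_k$. So it is uniquely determined, and $W_0,\dots,W_{k+1}$ span the next search space. Rearranging gives

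$$\sum_{j\le k}\left[\left((TW)_j-KW_j\right)C_j+(G-I)W_jC_j\Theta\right]=O(\delta).$$

The left side vanishes identically if each $W_j$ is replaced by $Y_j$. Hence the same relation holds for the $Z_j$.

By (3.12), the quantity (3.10) formed from the $Z_j$ satisfies

$$\|R_k\|_2=O\Big(\delta+N^{d_2+1}\delta_1\max_{j\le k+1}\|Z_j\|_2\Big).$$

The same bound holds for $R_0,\dots,R_{k-1}$, by the earlier steps. Lemma 3.4 now gives

$$\max_{j\le k+1}\|Z_j\|_2=O\Big(N^{d_1}\delta+N^{d_1+d_2+1}\delta_1\max_{j\le k+1}\|Z_j\|_2\Big).$$

If $d_0>2d_1+d_2+2$, the last term can be absorbed. The maximum is then $O(N^{d_1}\delta)\le\delta_1$, which completes the induction.

By Lemma 3.2, $s/2\le1-\theta_k\le2sN$. Increasing $d_0$ so that $N^{d_2}\delta_1\le s/4$, we obtain the bounds on $\widehat\lambda_{k+1}$ from (2.2).

Finally, a unit vector in $\operatorname{span}V_{k+1}$ has the form $M^{1/2}\sum_jW_jx_j$ with $\|x_j\|_2\le N^{O(1)}$. Its first three coordinates come only from the $Z_j$. So its inner product with $u$ is at most $N^{O(1)}\delta_1$ in modulus, and this is at most $N^{-1}$ for large $d_0$. $\square$

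## 4. Further bounds

Theorem 3.1 leaves the multiplicities in $\Lambda$ free. Taking them as small as possible gives a delay of nearly $n$ steps.

THEOREM 4.1. *There is an absolute constant $d$ such that, for every $\kappa\ge1$ and all sufficiently large $n$, there are symmetric positive definite $n\times n$ matrices $A$, $M$ and a unit vector $x_*$ with the following properties.*

1. *$\kappa_2(MA)\le\kappa+1/n$, $\ \kappa_2(A)\le4\kappa$, and $\lambda_2/\lambda_1\ge1+10^{-5}\kappa$.*
2. *If $b=1$ and $\|x_1-x_*\|_2\le n^{-d}$, then every $n^{-d}$-perturbed run of Algorithm 1 from $x_1$ has $\widehat\lambda_k>\lambda_2$ and $\|V_k^Tu\|_2\le2/n$ for all $k\le n-d\log n$.*

*For infinitely many $n$, the conclusion holds for all $k\le n-4$.*

*Proof.* Choose an admissible $N$ with $n-O(\log n)\le N\le n-4$. Let $\Lambda$ contain each $\xi_i$ once, and fill any remaining places with $\xi_N$. Choose a balanced vector $Y$, and let $x_*$ be $M^{1/2}Y$ normalized.

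Since $\|M^{1/2}Y\|_2\le2$ and scaling the start does not affect the run, (3.4) and Theorem 3.1 give the result for $d$ large enough. For the last statement take $n=N+4$. $\square$

With large multiplicities, a random vector is automatically close to a balanced one.

THEOREM 4.2. *There is an absolute constant $c>0$ such that, for every $\kappa\ge1$ and all sufficiently large $n$, there are symmetric positive definite $n\times n$ matrices $A$, $M$ with the following properties.*

1. *$\kappa_2(MA)\le\kappa+n^{-c}$, $\ \kappa_2(A)\le4\kappa$, and $\lambda_2/\lambda_1\ge1+10^{-5}\kappa$.*
2. *Let $b\le\sqrt n$, and let $X_1$ have independent standard normal entries. With probability at least $1-\exp(-\sqrt n/4)$, every $n^{-1/10}$-perturbed run of Algorithm 1 from $X_1$ has*
$$\widehat\lambda_k>\lambda_2,\qquad\|V_k^Tu\|_2\le n^{-c}\qquad\text{for all }k\le n^c.$$

*For $b=1$, the conclusion also holds for every starting vector with entries $\pm1$.*

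*Proof.* Choose an admissible $N$ between $\frac12n^{1/(10d_0)}$ and $n^{1/(10d_0)}$, and put $c=1/(11d_0)$. Then $N\ge n^c$ and $N^{-d_0}\ge n^{-1/10}$. Let

$$\bar\nu=\sum_{i=0}^N(2+\xi_i)\nu_i,\qquad\pi_i=(2+\xi_i)\nu_i/\bar\nu .$$

By (3.3), $\bar\nu\to3$ and $\pi_0\to1$.

Give $\xi_i$ the multiplicity $n_i=\lceil n\pi_i+\sqrt n\,\rceil$ for $i\ge1$, and give $\xi_0$ the remaining $n_0$ places of $\Lambda$. For every $i$ we then have $n_i\ge b$ and $|n_i-n\pi_i|\le3N\sqrt n$. Property 1 follows from (3.4).

The singular values of an $m\times b$ standard Gaussian matrix with $m\ge b$ all lie within $\sqrt b+t$ of $\sqrt m$, except with probability $2\exp(-t^2/2)$ [4, Theorem II.13]. Apply this with $t=n^{1/4}$ to the rows $X^{(i)}$ of $X_1$ belonging to each $\xi_i$. Apply it also to the first three rows, transposed if necessary. The total exceptional probability is at most $2(N+2)\exp(-\sqrt n/2)\le\exp(-\sqrt n/4)$.

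Outside the exceptional event, the first three rows have norm $O(n^{1/4})$, and

$$\|X^{(i)}-\sqrt{n\pi_i}\,O_i\|_2=O(\sqrt N\,n^{1/4}),$$

where $O_i$ is the orthonormal polar factor of $X^{(i)}$. For a vector of signs these estimates always hold, since then $\|X^{(i)}\|_2=\sqrt{n_i}$.

Let $Y$ be the balanced matrix with $Y^{(i)}=\sqrt{\nu_i}\,O_i$. On the rows belonging to $\xi_i$, the matrix $M$ equals $(2+\xi_i)I$. Hence

$$\left\|\sqrt{\bar\nu/n}\;X_1-M^{1/2}Y\right\|_2=O(Nn^{-1/4})\le N^{-d_0},$$

and Theorem 3.1 applies. $\square$

For a generalized problem $Ax=\lambda Bx$, the algorithm uses the Ritz pairs of $(A,B)$ and the vectors $M(Ax-\lambda Bx)$. If $A$ and $B$ may have polynomially large condition numbers, a Gaussian start can suffer the full delay of Theorem 4.1.

COROLLARY 4.3. *For every $\kappa\ge1$ and all sufficiently large $n$, there are symmetric positive definite $A'$, $B'$, $M'$ of order $n$ with the following properties. The matrices $A'$ and $B'$ have condition numbers $n^{O(1)}$. The extreme eigenvalues of $M'A'$ have ratio at most $\kappa+1/n$. The pencil $(A',B')$ has $\lambda_2/\lambda_1\ge1+10^{-5}\kappa$. With probability at least $1-1/n$, unrestarted GD from a standard Gaussian vector has $\widehat\lambda_k>\lambda_2$ for all $k\le n-d\log n$.*

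*Proof.* Take $A$, $M$, $x_*$ from Theorem 4.1, and put

$$S=I+n^{d+2}x_*x_*^T,\qquad A'=SAS,\qquad B'=S^2,\qquad M'=S^{-1}MS^{-1}.$$

The pencil has the eigenvalues of $A$, and $M'A'$ is similar to $MA$. The run for the pencil from $x$ has the same Ritz values as the run for $A$ from $Sx$.

With probability at least $1-1/n$ we have $|x_*^Tx|\ge n^{-3/2}\|x\|_2$. In that case a multiple of $Sx$ lies within $n^{-d}$ of $x_*$. $\square$

It remains to show that the problems in Theorems 4.1 and 4.2 are easy for other methods. Write $\lambda(x)=x^TAx/x^Tx$.

THEOREM 4.4. *Fix $\kappa$. Take the matrices of Theorem 4.1 with $x_1$ uniformly distributed in the ball described there, or those of Theorem 4.2 with $x_1$ standard Gaussian. With probability tending to one as $n\to\infty$, each of the following methods reaches a Rayleigh quotient below $(\lambda_1+\lambda_2)/2$ within $O(\log n)$ steps:*

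1. *Algorithm 1 with $I$ in place of $M$;*
2. *Algorithm 1 with $A^{-1}$ in place of $M$;*
3. *the fixed-step iteration $x_{k+1}=x_k-M(Ax_k-\lambda(x_k)x_k)$.*

*Proof.* In both cases the first three coordinates of $x_1$ have a rotation invariant distribution. With probability tending to one, their norm is at least $n^{-O(1)}\|x_1\|_2$, and then so is $|u^Tx_1|$.

The first two methods generate Krylov spaces, which contain $(2I-A)^{k-1}x_1$ and $A^{1-k}x_1$ respectively. Since $\|A\|_2\le1.001$ and $\lambda_2-\lambda_1\asymp1$, these power iterates reach the stated accuracy in $O(\log n)$ steps.

For the third method use (2.2). Up to a scalar factor, one step multiplies $y=M^{-1/2}x$ by

$$\left(2I+D+\eta(1-\theta)E\right)\oplus(2I+\Lambda),$$

where $\theta=y^TKy/y^TGy$ satisfies $|\theta|\le2$. Split $y$ into its first coordinate $y^+$, the next two coordinates $y'$, and the rest $y''$. Put

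$$r'=\|y'\|_2/|y^+|,\qquad r''=\|y''\|_2/|y^+|.$$

With probability tending to one, initially $r'\le\eta^{-1/2}$ and $r''\le n^{O(1)}$. While $r'\le\eta^{-1/2}$, a step multiplies $|y^+|$ by at least $2+\Omega-O(\sqrt\eta)$. It therefore replaces $r'$ by at most $0.7r'+O(\eta)$, which preserves the bound on $r'$. It also multiplies $r''$ by at most $3/(2+\Omega-O(\sqrt\eta))$, which is bounded away from one.

After $O(\log n)$ steps both ratios are $O(\eta)$, and then $\lambda(x_k)=\lambda_1+O(\eta)$. $\square$

## 5. Conclusions

The asymptotic estimate (1.1) does not extend to a bound on the total number of GD iterations from a random start. By Theorem 4.2, there is no general bound of the form $n^{o(1)}$ times a function of the gap, the accuracy, and bounds on $\kappa_2(MA)$ and $\kappa_2(A)$. Block sizes up to $\sqrt n$ and small perturbations of the steps do not restore such a bound. Nor does a different way of extracting the eigenvector, since the whole search space is nearly orthogonal to it. For $\kappa=1$ the exact inverse gets below $\lambda_2$ in $O(\log n)$ iterations, while a preconditioner that differs from it by $o(1)$ in one $3\times3$ block needs $n^c$.

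These are worst-case statements. The exponent $c$ is very small, and we have not optimized it or the constant $10^{-5}$. The matrices are finely tuned and are not discretizations of a fixed differential operator. In Theorem 4.2 most eigenvalues equal $\lambda_2$, so the start already has a small residual, and a loose tolerance would stop any of the methods early with the wrong eigenvalue.

Our proof does not cover restarted GD or LOBPCG [7]. It also leaves open whether a logarithmic bound holds when $\lambda_2/\lambda_1-1$ is large compared with $\kappa_2(MA)$.
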